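# Shift Invariance Costs a Geometric Mean: Latent Factor Regression Beyond Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent factor regression, the test risk of principal component regression (PCR) grows without bound when the factors become more variable after training. We ask whether training data alone can yield a linear predictor whose risk does not depend on the test distribution of the factors, and at what cost. For spiked covariances with dimension proportional to sample size, such a predictor exists even when principal component analysis cannot detect the factors. We find the smallest invariant risk over all estimators. It is the geometric mean of an explicit function on the unit circle, multiplied by a penalty for each undetectable factor, and a data-driven estimator attains it. Optimally recalibrated PCR pays the arithmetic mean of the same function. This diverges at the spectral phase transition, through which the optimum passes analytically. For large finite shifts and many weak factors, the optimal risk grows as a fractional power of the shift, with a harmonic measure as exponent.

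## 1. Introduction

Gedon, Ribeiro & Schön (2024) study PCR on data generated by a few latent factors. In their model of distribution shift, the factor variances change at test time while the loadings and noise stay fixed. Their bias formula grows linearly with the test variances, because part of each factor remains in the prediction residual.

This model raises a question of its own. A predictor that left none of any factor in its residual would be unaffected by every such shift. With known loadings, the factor scores of Bartlett (1937) achieve this. In high dimensions the loadings cannot be estimated consistently, and the leading sample eigenvectors miss weak factors altogether. *Can an invariant predictor still be learned, and how small can its risk be?*

Let $\gamma$ be the limiting ratio of features to samples, $\ell_i$ the factor strengths, $\theta_i$ their regression weights and $\sigma^2$ the label noise variance. Our main result is that the *smallest invariant risk* is

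$$
R_{\rm inv}=\prod_{i=1}^d\max\Big\{1,\frac{\gamma}{\ell_i^2}\Big\}\cdot
\exp\left\{\frac1{2\pi}\int_0^{2\pi}\log\Big(\sigma^2+\sum_{i=1}^d\frac{\theta_i^2(\ell_i+\gamma)}{|\sqrt\gamma-\ell_i e^{\mathrm i\vartheta}|^2}\Big)d\vartheta\right\}. \tag{1}
$$

We compare this with *recalibrated PCR*. When every $\ell_i>\sqrt\gamma$, its best invariant risk is (1) with the geometric mean replaced by the arithmetic mean. Otherwise it cannot be invariant. We also prove a *power law for finite shifts*: if the variances of many weak factors are multiplied by $\tau$, the optimal risk has order $\tau^\omega$ with $0<\omega<1$, while PCR has risk at least of order $\tau$.

## 2. Background and problem

Limits are taken as $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1$ for the all-ones vector.

### 2.1. Data generating process

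**Definition 1.** Let $V=[v_1,\dots,v_d]\in\mathbb R^{p\times d}$ have unknown orthonormal columns. The *latent factor model* is

$$
x=\sum_{i=1}^d\sqrt{\ell_i}\,z_iv_i+e,\qquad y=\theta^\top z+\varepsilon,
$$

with independent $z$, $e\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$. In training, $z\sim\mathcal N(0,I_d)$. At test time, $z$ has any law with finite second moment $T=\mathbb E[zz^\top]$. The parameters $d\ge1$, $\sigma>0$, $\ell_1>\dots>\ell_d>0$ and $\theta_i\ne0$ are fixed.

After standardizing the factors, the model of Gedon et al. has $\ell_i=r_w^2\lambda_{i,S}$ and $T=\operatorname{diag}(\lambda_{i,T}/\lambda_{i,S})$. We say *latent shift*, since the conditional law of $y$ given $x$ also changes.

### 2.2. Random matrix theory background

From $n$ independent training pairs, collected in $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$, form

$$
\hat C=\frac{X^\top X}{n},\qquad A=\frac{\hat C-(1+\gamma)I}{\sqrt\gamma},\qquad g=\frac{X^\top Y}{n\sqrt\gamma}.
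$$

An eigenvalue $u$ of $A$ corresponds to the eigenvalue $s(u)=1+\gamma+\sqrt\gamma\,u$ of $\hat C$. The Marčenko–Pastur bulk becomes $[-2,2]$.

**Spectral measures.** Put $\Delta_t(u)=1-tu+t^2$. For $t\ge0$, define the probability measure

$$
\nu_t(du)=\frac{\sqrt{4-u^2}}{2\pi\Delta_t(u)}1_{\{|u|<2\}}\,du+1_{\{t>1\}}(1-t^{-2})\,\delta_{t+1/t}(du).
$$

Stieltjes inversion in the variable $\zeta+1/\zeta$ verifies that

$$
\int\frac{d\nu_t}{\Delta_\zeta}=\frac1{1-t\zeta}\qquad(|\zeta|<1,\ t\zeta\ne1). \tag{2}
$$

The Chebyshev polynomials defined by $1/\Delta_\zeta=\sum_{m\ge0}U_m\zeta^m$ form an orthonormal basis of $L^2(\nu_0)$. By (2), $\int U_m\,d\nu_t=t^m$.

Set $t_i=\ell_i/\sqrt\gamma$, $u_i=t_i+1/t_i$ and $\kappa_i=\theta_i^2(1+\ell_i/\gamma)$ for $1\le i\le d$, together with $t_0=0$ and $\kappa_0=\sigma^2$. Factor $i$ is *subcritical* if $t_i\le1$, in which case it produces no outlying eigenvalue (Baik & Silverstein, 2006). Abbreviate $\Delta_i=\Delta_{t_i}$ and $\nu_i=\nu_{t_i}$, and let

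$$
\rho=\sum_{j=0}^d\kappa_j\nu_j,\qquad h=\sum_{j=0}^d\frac{\kappa_j}{\Delta_j}.
$$

The function inside the logarithm in (1) is $h(2\cos\vartheta)$.

> **Lemma 1** (Spectral limits)**.** Let $w_i=\sqrt\gamma\,v_i/(\sqrt{\ell_i}\theta_i)$, and let $f$ be continuous with polynomial growth. In probability and in all moments,
> $$v_i^\top f(A)v_j\to\delta_{ij}\int f\,d\mu_i,\qquad w_i^\top f(A)g\to\int f\,d\nu_i,\qquad g^\top f(A)g\to\int f\,d\rho .$$
> Here $\mu_i$ is the probability measure satisfying $s(u)\mu_i(du)=(1+\ell_i)\nu_i(du)$. The laws of the left sides do not depend on $V$.

Limits of this kind are known (Noiry, 2021; Lecoiu et al., 2026). Appendix A derives this form and contains all other proofs.

### 2.3. Problem formulation

**Risk.** An *estimator* is any measurable $b=b(X,Y)\in\mathbb R^p$, and it predicts $b^\top x$. Given the training data, its mean squared test error is

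$$
R_T(b)=\sigma^2+\|b\|^2+\phi(b)^\top T_\theta\,\phi(b),\qquad \phi_i(b)=1-t_iw_i^\top b, \tag{3}
$$

where $T_\theta=(\theta_iT_{ij}\theta_j)_{ij}$. The *leak* $\phi_i(b)$ is the fraction of $\theta_iz_i$ left in the residual.

**Definition 2.** A sequence of estimators is *shift-invariant at level* $R<\infty$ if, for every fixed $T\succeq0$ and $\eta>0$,

$$
\sup_V\ \mathbb P\big(R_T(b)>R+\eta\big)\to0 .
$$

The same sequence must serve every $T$. In all our lower bounds, the estimator may know $\ell$, $\theta$ and $\sigma$.

## 3. Analysis of risk under a known shift

### 3.1. Optimal risk

We need continuous versions of the densities $d\nu_i/d\rho$. Put

$$
D_j(u)=|\Delta_j(u)|+(1-t_j)_+(u-2)_+,\qquad
\psi_i=\frac{1/D_i}{\sum_{j=0}^d\kappa_j/D_j}.
$$

The function $D_j$ vanishes only if $t_j\ge1$, and then only at $u_j$. These zeros are distinct. Clearing denominators therefore makes $\psi_i$ jointly continuous in $(u,t,\kappa)$, with $0\le\psi_i\le1/\kappa_i$. It equals $1/(\Delta_ih)$ on $(-2,2)$ and $\delta_{ij}/\kappa_j$ at an atom $u_j$, so $\psi_i=d\nu_i/d\rho$.

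For $1\le i,j\le d$ and $\alpha\in\mathbb R^d$, define

$$
G_{ij}=t_it_j\int\psi_i\psi_j\,d\rho,\qquad f_\alpha=\sum_{i=1}^d\alpha_it_i\psi_i,\qquad b_\alpha=f_\alpha(A)g .
$$

The matrix $G$ is positive definite because the $1/\Delta_i$ are linearly independent. It is continuous in $(t,\kappa)$ because $\nu_t$ is weakly continuous in $t$ with locally bounded support. Lemma 1 gives

$$
\|b_\alpha\|^2\to\alpha^\top G\alpha,\qquad \phi(b_\alpha)\to\mathbf 1-G\alpha. \tag{4}
$$

> **Theorem 1** (Optimal risk under a known shift)**.** For $T\succeq0$, let $\alpha_T=(I+T_\theta G)^{-1}T_\theta\mathbf 1$. Then
> $$\inf_b\sup_V\mathbb E\,R_T(b)\to R^*(T):=\sigma^2+\mathbf 1^\top\alpha_T,$$
> and $b_{\alpha_T}$ attains this limit.

With many weak factors, this risk obeys a power law. Fix $J=[t_-,t_+]$ with $0<t_-<t_+<1$. Let $\omega\in(0,1)$ be the harmonic measure of $J$ in the slit unit disc, seen from $0$. Equivalently, $\omega$ is the probability that planar Brownian motion started at $0$ hits $J$ before the unit circle.

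> **Theorem 2** (Fractional growth)**.** Let $\theta_i^2=1/d$, and let the $t_i$ be the midpoints of a partition of $J$ into $d$ equal intervals. There are $c,C>0$, depending only on $\gamma$, $\sigma$ and $J$, such that
> $$c\,\tau^\omega\le R^*(\tau I_d)\le C\,\tau^\omega\qquad\text{for all }1\le\tau\le d .$$

### 3.2. Risk of baseline methods

Classical attenuation bias makes the usual methods grow linearly in $\tau$.

> **Proposition 1.** For all $n$ and $p$, PCR with any fixed $k\le\min(n,p)$, minimum-norm least squares, and ridge regression with any fixed positive penalty satisfy
> $$\mathbb E\,R_{\tau I}(b)\ge\sigma^2+\tau\sum_{i=1}^d\frac{\theta_i^2}{(1+\ell_i)^2}.$$

## 4. Analysis of shift-invariant risk

### 4.1. Optimal risk

By (4), the choice $\alpha=G^{-1}\mathbf 1$ removes every leak. Its parameters can be learned even for subcritical factors, since

$$
M_m:=g^\top U_m(A)g\to\sum_{j=0}^d\kappa_jt_j^m\qquad(0^0=1). \tag{5}
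$$

**Estimator.** We apply Prony's method to (5), using only the data, $d$ and $\gamma$.

1. Let $\hat t_1>\dots>\hat t_d$ be the eigenvalues of $(M_{i+j-1})_{i,j=1}^{d}{}^{-1}(M_{i+j})_{i,j=1}^{d}$, and let $\hat t_0=0$.
2. Solve $\sum_j\hat\kappa_j\hat t_j^m=M_m$ for $m=0,\dots,d$.
3. Return $\hat b=b_{G^{-1}\mathbf 1}$, computed with $(\hat t,\hat\kappa)$ in place of $(t,\kappa)$.

Return $0$ if a step is undefined or an estimated parameter is not positive.

> **Theorem 3** (Price of invariance)**.** Let $R_{\rm inv}$ be given by (1).
>
> (a) For every $T\succeq0$, $R_T(\hat b)\to R_{\rm inv}$ in probability, uniformly in $V$.
>
> (b) No estimator is shift-invariant at a level below $R_{\rm inv}$. Moreover, $R_{\rm inv}=\sup_TR^*(T)$.
>
> (c) $R_{\rm inv}$ is real-analytic and strictly increasing in $\gamma\in(0,\infty)$.

Thus the optimal invariant risk has neither a peak nor a kink, whether at $\gamma=1$ or at a threshold $\gamma=\ell_i^2$. As $\gamma\to0$, it tends to $\sigma^2+\sum_i\theta_i^2/\ell_i$, the risk of Bartlett scores with known loadings. As $\gamma\to\infty$,

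$$
R_{\rm inv}\sim(\sigma^2+\|\theta\|^2)\,\frac{\gamma^d}{\ell_1^2\cdots\ell_d^2}.
$$

The costs of subcritical factors multiply, however small their nonzero weights are. For example, Gedon et al. use the decay $\ell_i\propto e^{-ai}$. If $a>0$ and $d_0$ of these factors are subcritical, then (1) gives $R_{\rm inv}\ge\sigma^2e^{a\,d_0(d_0-1)}$.

### 4.2. Risk of baseline methods

One might try to repair PCR by rescaling its coefficients. Call *recalibrated PCR* any estimator in the span of the top $k$ sample eigenvectors, with arbitrary data-dependent coefficients.

> **Theorem 4** (Recalibrated PCR pays the arithmetic mean)**.** Let $d\le k=o(n)$. If $\ell_d\le\sqrt\gamma$, no recalibrated PCR is shift-invariant at any level. If $\ell_d>\sqrt\gamma$, the smallest level it attains is
> $$R_{\rm PCR}=\frac1{2\pi}\int_0^{2\pi}h(2\cos\vartheta)\,d\vartheta=\sigma^2+\sum_{i=1}^d\frac{\theta_i^2(\ell_i+\gamma)}{\ell_i^2-\gamma}>R_{\rm inv}.$$

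Requiring invariance therefore gives PCR a divergence of its own, at $\gamma=\ell_d^2$. Beyond that point an invariant estimator must use the bulk of the spectrum. With several subcritical factors, a spectral filter must also take negative values there.

> **Proposition 2.** Suppose $d_0\ge2$ factors are subcritical, $f$ is as in Lemma 1, and $f(A)g$ is shift-invariant. Then $f$ changes sign at least $d_0-1$ times in $(-2,2)$.

## 5. Numerical results

The table evaluates the limiting formulas for $d=1$, $\ell_1=2$ and $\theta_1^2=\sigma^2=1/2$. It is not a simulation. Here $R_{\rm inv}=\big(\gamma+3+\sqrt{(\gamma+3)^2-4\gamma}\big)/8$, and the spectral transition is at $\gamma=4$.

| $\gamma$ | 1 | 3 | 3.9 | 4 | 8 |
|---|---|---|---|---|---|
| Optimal without shift, $R^*(1)$ | 0.73 | 0.82 | 0.84 | 0.84 | 0.90 |
| Optimal invariant, $R_{\rm inv}$ | 0.93 | 1.36 | 1.57 | 1.59 | 2.55 |
| Invariant recalibrated PCR | 1.00 | 3.00 | 30.00 | impossible | impossible |

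## 6. Related work

**PCR analysis.** The model and the shift come from Gedon et al. (2024). Green & Romanov (2025) give limiting PCR risks for general spectra. Kim et al. (2026) show that PCR dominates monotone filters in the rate of its risk. Dicker & Foster (2013) and Zhao (2026) correct the shrinkage of the retained components. Theorem 4 limits the invariance that any such correction can achieve with $o(n)$ components.

**Optimal spectral filters.** The closest work technically is Lecoiu et al. (2026). They use Radon–Nikodym derivatives of spiked spectral measures to identify the best in-distribution filter as a rational function, and our $\psi_i$ are of the same kind. Stark et al. (2026) treat continuous filters under general covariances. Those results optimize within a spectral class when the training and test laws agree. Ours require one predictor to work under every latent shift, give the optimum in closed form, and bound all estimators from below.

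**Distribution shift.** Mallinar et al. (2024) analyse minimum-norm interpolation under shift, and Patil et al. (2024) analyse ridge regression, including negative penalties. Obtaining invariance as a limit of robustness to growing interventions is an idea familiar from anchor regression (Rothenhäusler et al., 2021). That method uses observed anchors to locate the shift. Here its directions must be learned from a single environment.

**Analytic tools.** The exponential in (1) has the form of Szegő's prediction error formula (Grenander & Szegő, 1958). The product has a counterpart in the signal-to-noise ratio needed to stabilize an unstable system (Braslavsky et al., 2007). Harmonic-measure exponents are classical in analytic continuation (Trefethen, 2020). Our posterior mean equation is of the type introduced by Thouless et al. (1977), and we derive it by integration by parts.

## 7. Conclusion

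**Guide to choosing a method.** If all factors lie well above $\sqrt\gamma$, then $h$ is nearly constant on the bulk and recalibrated PCR is nearly optimal. Near or below the threshold, a filter on the whole spectrum is needed. With many weak factors, exact invariance is very expensive, and Theorem 1 gives the best protection against a shift of specified size.

**Summary.** Invariance to latent shift can be learned without consistent loadings or test data. Its exact price is (1).

**Limitations and future work.** We assume Gaussian training data, isotropic feature noise of known variance, and predictors linear in the test input. The estimator $\hat b$ needs $d$. Factor strengths stay fixed, whereas the experiments of Gedon et al. let them grow with $p$. The shift is fixed before $n\to\infty$, and we give no convergence rates. Convergence should be slow when strengths nearly coincide or weights nearly vanish. Shifts that grow with $n$ remain open.

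## A. Proofs

The proofs appear in the order of the statements.

### A.1. Data generator and spectral limits

The training covariance is $\Sigma=I+\sum_i\ell_iv_iv_i^\top$. Gaussian conditioning gives $Y=X\beta+\xi$, where $\xi\sim\mathcal N(0,\sigma_\xi^2I_n)$ is independent of $X$ and

$$
\beta=\sum_i\beta_iv_i,\qquad \beta_i=\frac{\sqrt{\ell_i}\,\theta_i}{1+\ell_i},\qquad \sigma_\xi^2=\sigma^2+\sum_i\frac{\theta_i^2}{1+\ell_i}.
$$

We also use the elementary identity

$$
\frac{\ell_i\,s(u)}{1+\ell_i}=\gamma+\ell_i-\frac{\gamma\,\Delta_i(u)}{1+\ell_i}. \tag{A-1}
$$

**Proof of Lemma 1.** Rotating the features shows that the laws do not depend on $V$. The norm $\|\hat C\|$ has bounded moments of every order, and so does $\|g\|$. It therefore suffices to prove convergence in probability.

We use the following case of Rubio & Mestre (2011, Theorem 1). Suppose $\|\Sigma\|$ is bounded and the spectral distribution of $\Sigma$ tends to $\delta_1$. For deterministic unit vectors $v,v'$ and $\operatorname{Im}s>0$,

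$$
v^\top(sI-\hat C)^{-1}v'-s^{-1}v^\top(I+\underline m\Sigma)^{-1}v'\to0\quad\text{almost surely},
$$

where $\underline m$ is the solution of $s=-1/\underline m+\gamma/(1+\underline m)$ in the upper half-plane.

For $s=s(\zeta+1/\zeta)$ with $|\zeta|<1$, this solution satisfies $-1/\underline m=1+\sqrt\gamma/\zeta$. Thus the spectral measure of $A$ at $v_i$ converges to a probability measure $\mu_i$, and

$$
v_i^\top\hat C\big((\zeta+1/\zeta)I-A\big)^{-1}v_i\to(1+\ell_i)\frac{\zeta}{1-t_i\zeta}.
$$

Comparison with (2) gives $s\mu_i=(1+\ell_i)\nu_i$. Polarization handles $i\ne j$.

Next, $\sqrt\gamma\,g=\hat C\beta+X^\top\xi/n$. Conditionally on $X$, the terms linear in $\xi$ are centred with variance $O_{\mathbb P}(1/n)$. Hence

$$
w_i^\top f(A)g\to\frac1{1+\ell_i}\int sf\,d\mu_i=\int f\,d\nu_i .
$$

The part of $g^\top f(A)g$ quadratic in $\xi$ also has conditional variance $O_{\mathbb P}(1/n)$. Its conditional mean is $\sigma_\xi^2\operatorname{tr}(\hat Cf(A))/(n\gamma)$, which tends to $\sigma_\xi^2\int f\,d\nu_0$ by the Marčenko–Pastur theorem. Therefore

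$$
g^\top f(A)g\to\sum_i\frac{\theta_i^2}{\gamma}\int\frac{\ell_is}{1+\ell_i}f\,d\nu_i+\sigma_\xi^2\int f\,d\nu_0 .
$$

By (A-1) and $\Delta_i\nu_i=\nu_0$, this equals $\int f\,d\rho$. □

### A.2. Risk under a known shift

Give $V$ the uniform prior and write $\bar w_i=\mathbb E[w_i\mid X,Y]$. Define the polynomials

$$
P_i=\prod_{0\le j\le d,\ j\ne i}\Delta_j,\qquad H=\sum_{j=0}^d\kappa_jP_j=h\prod_{j=1}^d\Delta_j .
$$

At each $u\le2$, all $\Delta_j(u)$ are nonnegative and at most one vanishes. Hence $H>0$ on $(-\infty,2]$.

> **Lemma 2** (Posterior mean)**.** If $t_it_j\ne1$ for $i\ne j$, then $\mathbb E\|\bar w_i-\psi_i(A)g\|^2\to0$ for $1\le i\le d$.

*Proof.* **Step 1: integration by parts.** The posterior density of $V$ is proportional to $e^{nL(V)}$, where

$$
L(V)=\frac12\sum_i\frac{\ell_i}{1+\ell_i}v_i^\top\hat Cv_i-\frac{\|Y-X\sum_i\beta_iv_i\|^2}{2n\sigma_\xi^2}.
$$

The gradient of $L$ in $v_i$ is

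$$
N_i=\frac{\ell_i}{1+\ell_i}\hat Cv_i+\frac{\beta_i}{\sigma_\xi^2}\frac{X^\top\xi}{n},\qquad \xi=Y-X\sum_j\beta_jv_j .
$$

Fix $a\in\mathbb R^p$ and an orthonormal basis $o_1,\dots,o_p$, and put $\Omega_m=ao_m^\top-o_ma^\top$. The prior is invariant under the flow $V\mapsto e^{\epsilon\Omega_m}V$. So the derivative of $(o_m^\top v_i)e^{nL(V)}$ along this flow has prior integral zero. Summing over $m$ and using $V^\top V=I$ gives

$$
\mathbb E\Big[(1-p)\,a^\top v_i+n\,a^\top N_i-n\sum_j(N_j^\top v_i)\,a^\top v_j\ \Big|\ X,Y\Big]=0. \tag{A-2}
$$

Write $\approx$ when the norm of a difference tends to zero in all moments under the joint law. This relation survives conditional expectation and, by Hölder's inequality, multiplication by a polynomial in $A$.

The law of large numbers gives $N_j^\top v_i\to\ell_i\delta_{ij}$ in all moments. Since (A-2) holds for every $a$,

$$
\mathbb E[N_i\mid X,Y]\approx(\gamma+\ell_i)\,\mathbb E[v_i\mid X,Y].
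$$

Put $w_0=X^\top\xi/(n\sqrt\gamma\,\sigma_\xi^2)$ and $\bar w_0=\mathbb E[w_0\mid X,Y]$. By (A-1), the last relation becomes

$$
\Delta_i(A)\bar w_i\approx\bar w_0. \tag{A-3}
$$

This also holds trivially for $i=0$.

**Step 2: elimination.** Applying (A-1) to $g=\hat C\beta/\sqrt\gamma+\sigma_\xi^2w_0$ gives the exact identity

$$
g=\sigma_\xi^2w_0+\sum_{j=1}^d\Big(\kappa_jI-\frac{\theta_j^2}{1+\ell_j}\Delta_j(A)\Big)w_j .
$$

Take posterior means and use (A-3) to obtain $g\approx\sum_{j=0}^d\kappa_j\bar w_j$. Relation (A-3) also gives $P_i(A)\bar w_j\approx P_j(A)\bar w_i$. Consequently,

$$
H(A)\bar w_i\approx P_i(A)g .
$$

**Step 3: inversion.** The compact set $K=\operatorname{supp}\rho\cup\operatorname{supp}\mu_i$ lies in $(-\infty,2]\cup\{u_j:t_j>1\}$. For $m\ne j$,

$$
\Delta_m(u_j)=(1-t_mt_j)(1-t_m/t_j)\ne0,
$$

so $H(u_j)=\kappa_jP_j(u_j)\ne0$. Thus $H$ has no zero on $K$, and $\psi_i=P_i/H$ there. For any polynomial $Q$,

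$$
\bar w_i-\psi_i(A)g\approx(1-QH)(A)\bar w_i+(QP_i-\psi_i)(A)g .
$$

By conditional Jensen and Lemma 1, the limit superior of the root mean square norm of the right side is at most

$$
\|w_i\|\,\|1-QH\|_{L^2(\mu_i)}+\|QP_i-\psi_i\|_{L^2(\rho)},
$$

where $\|w_i\|$ is a constant. Let $Q$ tend to $1/H$ uniformly on $K$. □

**Proof of Theorem 1.** Write $\alpha=\alpha_T$ and $\bar\phi=\mathbf 1-G\alpha$, so that $\alpha=T_\theta\bar\phi$. By (3) and (4), uniformly in $V$,

$$
\mathbb E\,R_T(b_\alpha)\to\sigma^2+\alpha^\top G\alpha+\bar\phi^\top T_\theta\bar\phi=\sigma^2+\mathbf 1^\top\alpha .
$$

For the lower bound, first assume $t_it_j\ne1$ for $i\neq j$. Convexity gives $\phi^\top T_\theta\phi\ge2\alpha^\top\phi-\alpha^\top\bar\phi$ for all $\phi$. With $\bar w=\sum_i\alpha_it_i\bar w_i$, every estimator satisfies

$$
\begin{aligned}
\mathbb E[R_T(b)\mid X,Y]-\sigma^2
&\ge\|b\|^2-2b^\top\bar w+2\alpha^\top\mathbf 1-\alpha^\top\bar\phi\\
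&\ge-\|\bar w\|^2+\alpha^\top\mathbf 1+\alpha^\top G\alpha .
\end{aligned}
$$

Lemma 2 and (4) give $\mathbb E\|\bar w\|^2\to\alpha^\top G\alpha$. The supremum over $V$ is at least the prior average, which proves the bound.

Only finitely many $\gamma$ were excluded. For such a value, choose a non-excluded $\gamma'<\gamma$. An estimator using $n$ samples is, eventually, also an estimator using $\lceil p/\gamma'\rceil$ samples. So the lower bound at $\gamma'$ applies to it. Let $\gamma'\uparrow\gamma$ and use the continuity of $G$. □

The equation $\alpha=T_\theta(\mathbf 1-G\alpha)$ is the first-order condition for minimizing the limiting risk over $\alpha$. Projecting $f$ onto the span of the $\psi_i$ in $L^2(\rho)$ preserves each $\int f\,d\nu_i$ and does not increase its norm. Hence

$$
R^*(T)=\min_{f\in L^2(\rho)}\Big\{\sigma^2+\int f^2d\rho+\phi_f^\top T_\theta\phi_f\Big\},\qquad(\phi_f)_i=1-t_i\int f\,d\nu_i. \tag{A-4}
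$$

**Proof of Theorem 2.** All constants depend only on $\gamma$, $\sigma$ and $J$.

*Reduction to analytic functions.* We have $\kappa_i\le(1+\gamma^{-1/2})/d$ for $i\ge1$, and $\Delta_i\ge(1-t_+)^2$ on $[-2,2]$. Therefore $\sigma^2\nu_0\le\rho\le C\nu_0$.

Map $f=\sum_mf_mU_m$ to $S(\zeta)=1-\sum_mf_m\zeta^{m+1}$. This is a bijection onto the functions in the Hardy space $H^2$ of the unit disc $\mathbb D$ that have real coefficients and $S(0)=1$. It satisfies

$$
\|S\|_{H^2}^2=1+\int f^2d\nu_0,\qquad S(t_i)=(\phi_f)_i .
$$

Cauchy's estimates give $|(S^2)'|\le C\|S\|_{H^2}^2$ on $J$. So $d^{-1}\sum_iS(t_i)^2$ differs from the mean of $S^2$ over $J$ by at most $C\|S\|_{H^2}^2/d$. For $\tau\le d$, (A-4) now shows that $R^*(\tau I)$ is within constant factors of

$$
E(\tau)=\inf_S\Big\{\|S\|_{H^2}^2+\tau\int_JS^2\,dt\Big\}.
$$

*Lower bound.* By density, take $S$ to be a polynomial. Split the harmonic measure of $\mathbb D\setminus J$ at $0$ into $m_1$ on the circle and $m_2$ on $J$, with masses $1-\omega$ and $\omega$.

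By domain monotonicity, $m_1$ is dominated by normalized arc length. Likewise, $m_2$ is dominated by harmonic measure in the complement of $J$ in the Riemann sphere. The latter has density at most $C((t-t_-)(t_+-t))^{-1/2}$, which lies in $L^{3/2}(J)$. Hölder's inequality gives $\int|S|^{2/3}dm_2\le C(\int_JS^2)^{1/3}$. Subharmonicity and Jensen's inequality then yield

$$
0=\log|S(0)|^2\le\int\log|S|^2\,d(m_1+m_2)\le(1-\omega)\log\big(C\|S\|_{H^2}^2\big)+\omega\log\Big(C\int_JS^2\Big).
$$

Since $x+y\ge x^{1-\omega}y^\omega$ for $x,y\ge0$, we get $E(\tau)\ge c\tau^\omega$.

*Upper bound.* Let $F$ map $\mathbb D\setminus J$ conformally onto an annulus $\{q<|w|<1\}$, preserving the outer boundary, with $F(0)>0$. By uniqueness, $F(\bar\zeta)=\overline{F(\zeta)}$. The function $\log|F|/\log q$ is the harmonic measure of $J$, so $F(0)=q^\omega$.

For an integer $m\ge0$, put $B=F^m+q^{2m}F^{-m}$. Its imaginary part tends to zero on approach to $J$, because $w^m+q^{2m}w^{-m}$ is real when $|w|=q$. By Schwarz reflection, $B$ extends analytically to $\mathbb D$ with real coefficients. It satisfies $|B|\le2$ on $\mathbb D$, $|B|\le2q^m$ on $J$, and $B(0)\ge q^{m\omega}$. Taking $S=B/B(0)$ gives

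$$
E(\tau)\le4q^{-2m\omega}(1+\tau q^{2m}).
$$

The least $m$ with $\tau q^{2m}\le1$ yields $E(\tau)\le8q^{-2}\tau^\omega$. □

**Proof of Proposition 1.** Each method has $\mathbb E[b\mid X]=\Phi\beta$, where $0\preceq\Phi\preceq I$ is an orthogonally equivariant function of $\hat C$. Reflection along $v_j$ preserves the law of $X$, so $\mathbb E[v_i^\top\Phi v_j]=0$ for $i\ne j$. Therefore

$$
\mathbb E\,\phi_i(\Phi\beta)=1-\frac{\ell_i}{1+\ell_i}\mathbb E[v_i^\top\Phi v_i]\ge\frac1{1+\ell_i}.
$$

Apply Jensen's inequality to (3), first conditionally on $X$ and then over $X$. □

### A.3. Shift-invariant risk

> **Lemma 3** (Geometric mean formula)**.** $\sigma^2+\mathbf 1^\top G^{-1}\mathbf 1=R_{\rm inv}$.

*Proof.* Write $\operatorname{GM}(F)=\exp\{\frac1{2\pi}\int_0^{2\pi}\log F(2\cos\vartheta)\,d\vartheta\}$. Since $\Delta_t(2\cos\vartheta)=|1-te^{\mathrm i\vartheta}|^2$, Jensen's formula gives $\operatorname{GM}(\Delta_t)=\max(1,t^2)$. So (1) reads

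$$
R_{\rm inv}=\frac{\operatorname{GM}(H)}{t_1^2\cdots t_d^2}. \tag{A-5}
$$

Both sides of the lemma are continuous in $\gamma$. We may therefore assume $t_it_j\ne1$ for all $i,j$, so that the $u_i$ are distinct and exceed $2$.

**Step 1: factorization.** The function

$$
h(u)=\sigma^2+\sum_{i=1}^d\frac{\kappa_i}{t_i(u_i-u)}
$$

increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $\sigma^2$ after the last pole. It thus has $d$ simple zeros $r_j+1/r_j$ with $0<r_j<1$. None is a pole, so $t_ir_j\ne1$. Comparing leading coefficients gives

$$
H=\sigma^2\prod_{j=1}^d\frac{t_j}{r_j}\Delta_{r_j},\qquad\text{and hence}\qquad R_{\rm inv}=\frac{\sigma^2}{\prod_jt_jr_j}. \tag{A-6}
$$

**Step 2: a filter with no leak.** Define $c_1,\dots,c_d$ by the partial fraction expansion

$$
S(\zeta):=\prod_{j=1}^d\frac{1-\zeta/t_j}{1-r_j\zeta}=1-\sum_{j=1}^d\frac{c_j\zeta}{1-r_j\zeta},
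$$

and set $f=\sum_jc_j/\Delta_{r_j}$. By (2),

$$
1-t_i\int f\,d\nu_i=S(t_i)=0\qquad(1\le i\le d). \tag{A-7}
$$

**Step 3: identification.** The zeros of $h$ cancel the poles of $f$. So $fh$ vanishes at infinity and has at most simple poles, located at the $u_i$. Hence, for some $\alpha\in\mathbb R^d$,

$$
fh=\sum_{i=1}^d\frac{\alpha_it_i}{\Delta_i}. \tag{A-8}
$$

It follows that $f=\sum_i\alpha_it_iP_i/H=f_\alpha$ on $\operatorname{supp}\rho$. Then (A-7) says that $G\alpha=\mathbf 1$. Multiply (A-8) by $-u$ and let $u\to\infty$:

$$
\mathbf 1^\top G^{-1}\mathbf 1=\sum_i\alpha_i=\sigma^2\sum_j\frac{c_j}{r_j}=\sigma^2\big(S(\infty)-1\big)=\frac{\sigma^2}{\prod_jt_jr_j}-\sigma^2 .
$$

Together with (A-6), this proves the lemma. □

**Proof of Theorem 3.**

(a) Let $W=(t_j^{i-1})_{i,j=1}^d$, an invertible Vandermonde matrix. By (5), the two Hankel matrices converge in probability to $W\operatorname{diag}(\kappa_jt_j)W^\top$ and $W\operatorname{diag}(\kappa_jt_j^2)W^\top$. The inverse of the first times the second has the simple real eigenvalues $t_1,\dots,t_d$. Hence $(\hat t,\hat\kappa)$ is admissible with probability tending to one and converges to $(t,\kappa)$.

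By continuity of $\psi_i$ and $G$, the estimated filter converges in probability to $f_{G^{-1}\mathbf 1}$, uniformly on compact sets. Since $\|A\|$ and $\|g\|$ are bounded in probability, $\|\hat b-b_{G^{-1}\mathbf 1}\|\to0$ in probability. Equations (3) and (4) and Lemma 3 give $R_T(\hat b)\to R_{\rm inv}$. Rotation equivariance makes the convergence uniform in $V$.

(b) Taking $f=f_{G^{-1}\mathbf 1}$ in (A-4) gives $R^*(T)\le R_{\rm inv}$. As $\tau\to\infty$, $\alpha_{\tau I}\to G^{-1}\mathbf 1$ because every $\theta_i\ne0$. Thus $\sup_TR^*(T)=R_{\rm inv}$.

Suppose $b$ is invariant at level $R$, and let $b'=b\,1_{\{\|b\|^2\le R+1\}}$. For fixed $T$, $R_T(b')$ is bounded by a constant and equals $R_T(b)$ whenever $R_T(b)\le R+1$. Therefore $\limsup\sup_V\mathbb E R_T(b')\le R$. Theorem 1 gives $R\ge R^*(T)$ for every $T$.

(c) The polynomial $H$ is positive on $[-2,2]$, and its coefficients are real-analytic in $\gamma$. So (A-5) is real-analytic. Samples can be discarded, so Theorem 1 makes each $R^*(T)$ nondecreasing in $\gamma$, and hence also their supremum. This supremum is unbounded by (1). A nondecreasing, nonconstant analytic function is strictly increasing. □

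**Proof of Theorem 4.** Suppose a recalibrated PCR estimator $b$ is invariant at level $R$. Taking $T=\tau I$ with arbitrarily large $\tau$ in (3) shows that

$$
v_i^\top b\to\theta_i/\sqrt{\ell_i}\ \text{ in probability},\qquad\|b\|^2\le R-\sigma^2+o_{\mathbb P}(1).
$$

Let $\Phi$ project onto the top $k$ sample eigenvectors. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $[2-\delta,\infty)$ and to $0$ on $(-\infty,2-2\delta]$. By the Marčenko–Pastur theorem, order $n$ eigenvalues of $A$ exceed $2-\delta$. So $\Phi\preceq\chi(A)$ with probability tending to one. On that event, for $a\in\mathbb R^d$,

$$
(a^\top V^\top b)^2\le\|b\|^2\,a^\top V^\top\chi(A)Va .
$$

Apply Lemma 1 and then let $\delta\downarrow0$:

$$
\Big(\sum_i\frac{a_i\theta_i}{\sqrt{\ell_i}}\Big)^2\le(R-\sigma^2)\sum_ia_i^2\pi_i,\qquad \pi_i=\mu_i([2,\infty))=\frac{(\ell_i^2-\gamma)_+}{\ell_i(\ell_i+\gamma)} .
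$$

If $\ell_d\le\sqrt\gamma$, the last coordinate vector $a$ gives a contradiction. Otherwise, $a_i=\theta_i/(\sqrt{\ell_i}\pi_i)$ gives

$$
R\ge\sigma^2+\sum_i\frac{\theta_i^2(\ell_i+\gamma)}{\ell_i^2-\gamma}=\sigma^2+\sum_i\frac{\kappa_i}{t_i^2-1}.
$$

To attain this value, take $0<\delta<u_d-2$ and a bounded continuous $f$ that vanishes on $(-\infty,2+\delta]$ and has $f(u_i)=t_i/(t_i^2-1)$. By Lemma 1, the leaks of $f(A)g$ tend to zero and its squared norm tends to $\sum_i\kappa_i/(t_i^2-1)$.

By interlacing, the $(d+1)$th eigenvalue of $\hat C$ is at most the largest eigenvalue of its compression to the orthogonal complement of the $v_i$. That compression is a white Wishart matrix, whose norm tends to $(1+\sqrt\gamma)^2$ (Geman, 1980). Thus $f(A)g$ equals the recalibrated PCR estimator $\Phi f(A)g$ with probability tending to one.

Finally, $1/\Delta_t(2\cos\vartheta)$ has mean $1/(t^2-1)$ for $t>1$, so the value is the arithmetic mean of $h(2\cos\vartheta)$. This function is not constant, so its arithmetic mean strictly exceeds $\operatorname{GM}(h)=R_{\rm inv}$. □

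**Proof of Proposition 2.** Let $i$ range over the subcritical factors. Invariance and Lemma 1 give

$$
\int\frac{f(u)}{u_i-u}\,\nu_0(du)=t_i\int f\,d\nu_i=1,
$$

so $f$ is not identically zero on $(-2,2)$. For a polynomial $Q$ of degree at most $d_0-2$, we have $Q/\prod_i(u_i-u)=\sum_ic_i/(u_i-u)$ with $\sum_ic_i=0$. Hence

$$
\int\frac{f(u)Q(u)}{\prod_i(u_i-u)}\,\nu_0(du)=0 .
$$

If $f$ had at most $d_0-2$ sign changes, we could choose a nonzero such $Q$ with $fQ\ge0$ on $(-2,2)$. The integral would then be positive, a contradiction. □
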